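# Some bounds for the degrees of freedom of penalized spline generalized additive models with few events

Claude

*Autonomous unpublished manuscript*

**Abstract**

In practice, the degrees of freedom of a term in a generalized additive model are computed with weights evaluated at the fit. We ask how large they can be made by varying the smoothing parameters, for logistic and Poisson models with penalized truncated polynomial bases. On a regular design, such as a complete grid, a term of odd degree with quasi-uniform knots has at most a constant number of degrees of freedom per event (nonzero response). The constant does not depend on the sample size, the number of knots or the smoothing parameters. For a fixed number of random covariates, with density bounded away from zero and infinity on the unit cube, the same holds with high probability up to logarithmic factors. The bound for regular designs fails for every even degree $p\ge2$: with $p+1$ events and $K$ knots, the degrees of freedom can rise above a multiple of $\log K$ and then fall back as the smoothing parameter decreases.

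*Keywords:* Degrees of freedom; Rare events; Separation; Sign changes; Smoothing parameter

## 1. Introduction

Generalized additive models (Hastie and Tibshirani, 1990) for binary and count data are commonly fitted with penalized splines (Eilers and Marx, 1996; Marx and Eilers, 1998). The flexibility of each term is reported through its degrees of freedom, the trace of a weighted smoother matrix. The same number is used to specify the amount of smoothing and to compute criteria such as AIC.

When the weights are held fixed, this trace is well understood. For a basis of full rank it increases, as the smoothing parameter decreases, from the number of unpenalized coefficients to the total number of coefficients. Li and Cao (2022) use this to construct search intervals, and Aerts et al. (2002, Section 3.2.2) expand the degrees of freedom of a generalized additive model about the unpenalized end of the range. The best upper bound known to us that covers all smoothing parameters is a rank of the basis (Cui et al., 2010; Rodríguez-Álvarez et al., 2019), which does not involve the responses. Large-sample theory (Kauermann et al., 2009; Yoshida and Naito, 2012; Huang and Su, 2021) treats fits near a fixed regression function, whose weights are bounded away from zero.

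In practice, however, the weights are evaluated at the fit. If events are few, then weakening the penalty drives the fitted means between events towards zero, so the weights shrink together with the penalty. How many degrees of freedom can a term then be given? We have not seen this question raised.

We show that for odd degree, under conditions on the knots and the design, the number of events limits the degrees of freedom however many knots are used. The bound holds for all smoothing parameters at once. It therefore does not follow from the known convergence of logistic ridge fits to a maximum margin classifier as the penalty vanishes (Rosset et al., 2004; Ji and Telgarsky, 2019). Indeed, for even degree the limit can be small while intermediate values are arbitrarily large.

Section 2 gives the bounds for regular and for random designs. Section 3 shows that the order of the first bound is right, and that neither the parity condition nor the design condition can be dropped. Derivations are in the Appendix.

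## 2. Generalized additive models

Let the covariates $x_{ji}$ ($j=1,\dots,d$; $i=1,\dots,n$) lie in $[0,1]$. The responses $Y_i$ are either binary, with $b(\eta)=\log(1+e^\eta)$, or counts, with $b(\eta)=e^\eta$. The predictor is

$$\eta_i=\beta_0+\sum_{j=1}^d f_j(x_{ji}),\qquad f_j(x)=\sum_{l=1}^{p_j}\beta_{jl}x^l+\sum_{k=1}^{K_j}u_{jk}(x-\kappa_{jk})_+^{p_j},\tag{1}$$

with $p_j\ge1$ and distinct knots in $(0,1)$. For smoothing parameters $\alpha_j>0$, the fit maximizes

$$\sum_{i=1}^n\{Y_i\eta_i-b(\eta_i)\}-\frac12\sum_{j=1}^d\alpha_j\|\mathbf u_j\|^2.\tag{2}$$

This is the estimator of Aerts et al. (2002), with the intercept written explicitly. We assume throughout that the polynomial submodel, in which all $\mathbf u_j=\mathbf 0$, has a unique maximum likelihood estimate. Then (2) has a unique maximizer. No probability model for the responses is needed.

Let $\mathbf X=[\mathbf 1\ \mathbf X_1\cdots\mathbf X_d]$ be the design matrix of (1). Let $\mathbf A$ be diagonal, with $\alpha_j$ in the positions of $\mathbf u_j$ and zeros elsewhere. Write

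$$\mu_i=b'(\hat\eta_i),\qquad \mathbf F=\operatorname{diag}\{b''(\hat\eta_i)\},\qquad \mathbf H=\mathbf X^{\mathsf T}\mathbf F\mathbf X+\mathbf A .$$

The degrees of freedom of term $j$ are

$$\mathrm{df}_j=\operatorname{tr}(\mathbf G_j\mathbf F),\qquad \mathbf G_j=[\mathbf 0\cdots\mathbf 0\ \mathbf X_j\ \mathbf 0\cdots\mathbf 0]\,\mathbf H^{-1}\mathbf X^{\mathsf T},\tag{3}$$

and the total is $\mathrm{df}=1+\sum_j\mathrm{df}_j$. Centring the $\mathbf X_j$ does not change these numbers.

An *event* is an observation with $Y_i>0$, and $s\ge1$ denotes the number of events. In the logistic model the roles of zeros and ones may be exchanged.

Fix $M\ge1$. The knots in direction $j$ divide $[0,1]$ into intervals, the longest of which has length $h_j$. We call the knots *quasi-uniform* if the shortest has length at least $h_j/M$.

### 2.1. Regular designs

We call the design *regular in direction $j$* if there is a $\delta\in[h_j,1]$ such that, for all closed intervals $I,I'\subset[0,1]$ of length $\delta$:

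(a) $I$ contains at most $M$ knots, or at most $M$ distinct values $x_{ji}$;

(b) among the observations sharing any given value of the other covariates, the number with $x_{ji}\in I$ is at most $M$ times the number with $x_{ji}\in I'$.

A complete, equally spaced and equally replicated grid is regular in every direction, for any number of equally spaced knots. To see this, take $\delta$ to be the larger of $h_j$ and the grid spacing. For $d=1$, condition (b) only asks that the observations be spread roughly evenly.

**Result 1.** *Suppose that $p_j$ is odd, and that in direction $j$ the knots are quasi-uniform and the design is regular. Then, for all $\alpha_1,\dots,\alpha_d>0$,*

$$\mathrm{df}_j\le Cs,$$

*where $C$ depends only on $p_j$ and $M$.*

For fixed weights and a basis of full rank, $\mathrm{df}_j\to p_j+K_j$ as $\alpha_j\to0$. Result 1 shows that, with fitted weights and $K_j$ much larger than $Cs$, no choice of smoothing parameters comes near this value. For counts, the sizes of the nonzero responses play no part.

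The reason for the parity condition can be seen informally. Between events, the score equations say that a generalized derivative of $\hat f_j$ of order $2p_j+2$ is proportional to $(-1)^{p_j}$ times the fitted means. For odd $p_j$ it is negative. Hence, where $\hat f_j$ is increasing, some intermediate derivative must be positive and decreasing. Weight at one place then forces the curve to fall steeply on its lower side, which removes the weight there. For even $p_j$ all the derivatives can increase together.

### 2.2. Random designs

Condition (b) fails for scattered data with $d\ge2$. The other fitted terms may be very steep, and can then concentrate the weights on a few observations that depend on the responses. This costs at most logarithmic factors.

**Result 2.** *Let the covariate vectors be independent, with a common density between $1/M$ and $M$ on $[0,1]^d$. Let $p_j$ be odd and $n\ge3$. With probability at least $1-1/n$,*

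$$\mathrm{df}_j\le C\{s(\log n)^2+(\log n)^d\}$$

*simultaneously for all responses for which the polynomial submodel has a unique fit, all positive smoothing parameters, and all knots that are quasi-uniform in direction $j$. Here $C$ depends only on $M$, $d$ and $p_1,\dots,p_d$.*

Since the statement is simultaneous, it covers smoothing parameters and numbers of knots chosen from the data.

## 3. Sharpness and limitations

In this section there is one spline term, of degree $p$ with $K$ knots and smoothing parameter $\alpha$.

### 3.1. The limit of no smoothing

Order binary observations by their covariate values. Let $R$ be the number of runs of equal responses. Let $T$ be the number of observations that have a neighbour with the opposite response, so that $T\le3s$.

**Result 3.** *Consider the logistic model with $d=1$, distinct covariate values, any $p\ge1$ and any knots. Suppose that some spline in the model is positive at the events and negative at the other observations. Then*

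$$R\le\liminf_{\alpha\to0}\mathrm{df}\le\limsup_{\alpha\to0}\mathrm{df}\le T\le3s.$$

A separating spline exists, for example, when there is a knot between any two consecutive observations. If the events are isolated and not at the ends, then $R=2s+1$, and the limit is between two and three degrees of freedom per event. In particular, the order of the bound in Result 1 cannot be improved.

### 3.2. Splines of even degree

**Result 4.** *Let $p\ge2$ be even, and consider either the logistic or the Poisson model. There are $M$ and $c>0$, depending only on $p$, with the following property. For every large $K$ there are $K$ quasi-uniform knots, a regular design with $d=1$, and responses in $\{0,1\}$ with $s=p+1$, such that*

$$\lim_{\alpha\to\infty}\mathrm{df}_1=p,\qquad \sup_{\alpha>0}\mathrm{df}_1\ge c\log K,\qquad \limsup_{\alpha\to0}\mathrm{df}_1\le p+1 .$$

Thus, among degrees $p\ge1$, the bound of Result 1 holds exactly for the odd ones. Result 4 also shows that, with fitted weights, a value of the degrees of freedom need not determine the smoothing parameter.

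### 3.3. Semiparametric models

Some condition on the joint design is needed, since a single linear term can undo the bound.

**Result 5.** *Take any logistic model with $d=1$ and $K\ge1$ for which $\mathbf X$ has full column rank. By adding at most one unpenalized linear term in a suitable new covariate, and choosing $\alpha$ suitably, one can obtain $\mathrm{df}_1>p+K-2$ without changing the responses.*

## 4. Discussion

Expansions about $\boldsymbol\alpha=\mathbf 0$ that hold $\mathbf F$ fixed describe a linearized fit. Our results do not contradict them. They show that, when events are sparse relative to the knots, the degrees of freedom actually reported can behave quite differently.

There is a consequence for smoothing parameter selection. Under the conditions of Result 3 the deviance tends to zero with $\alpha$, so the infimum of $\text{deviance}+2\,\mathrm{df}$ is at most $6s$. Any minimizer of AIC therefore gives the events fitted probabilities with geometric mean at least $e^{-3}$, however small the event rate $s/n$ may be.

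The constants that our derivations give in Results 1 and 2 are large, and we do not know the best ones. Nor do we know whether the logarithms in Result 2 are needed. Difference penalties of order lower than $p+1$ have not been treated.

## Appendix A

We fix $j$ and drop it from $p,K,h,\alpha,x_i,\kappa_k$ and $u_k$. We write $f$ for the fitted $j$th term, $r_i=Y_i-\mu_i$ for the residuals, and $\mathbf Z$ for the matrix with entries $(x_i-\kappa_k)_+^p$. A set used as a subscript selects rows. The positive constants $c$ and $C$ may change from line to line.

Three classical ideas are used. Counting eigenvalues by a moment of the weight, after piecewise polynomial approximation, follows Bargmann (1952) and Birman and Solomyak (1967). The sign pattern argument in Lemma 2 is related to Kiguradze's lemma in oscillation theory (Kiguradze and Chanturia, 1993). The counting of sign changes in A.4 is as in Karlin (1968).

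### A.1. Preliminaries

**Lemma 1.** *If $\alpha^{-1/2}\mathbf F^{1/2}\mathbf Z=\mathbf L+\mathbf E$, then $\mathrm{df}_j\le p+\operatorname{rank}\mathbf L+\operatorname{tr}(\mathbf E^{\mathsf T}\mathbf E)$.*

*Proof.* By (3), $\mathrm{df}_j$ is the trace of the $j$th diagonal block of $\mathbf I-\mathbf H^{-1}\mathbf A$. With $uu$ denoting the block of $\mathbf u_j$, this gives

$$\mathrm{df}_j=p+K-\alpha\operatorname{tr}\{(\mathbf H^{-1})_{uu}\}.\tag{4}$$

Put $\mathbf W=\mathbf Z^{\mathsf T}\mathbf F\mathbf Z/\alpha$. Since $(\mathbf H^{-1})_{uu}\ge(\mathbf H_{uu})^{-1}$, we have $\mathrm{df}_j\le p+\operatorname{tr}\{\mathbf W(\mathbf I+\mathbf W)^{-1}\}$. The matrix in braces is at most $\mathbf I$ and at most $\mathbf W$. If $\boldsymbol\Pi$ is the orthogonal projection onto the kernel of $\mathbf L$, its trace is therefore at most

$$\operatorname{tr}(\mathbf I-\boldsymbol\Pi)+\operatorname{tr}(\boldsymbol\Pi\mathbf W\boldsymbol\Pi)\le\operatorname{rank}\mathbf L+\operatorname{tr}(\mathbf E^{\mathsf T}\mathbf E).\qquad\square$$

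*A chain of derivatives.* The score equations include

$$\sum_i r_ix_i^l=0\quad(0\le l\le p),\qquad \alpha u_k=\sum_i r_i(x_i-\kappa_k)_+^p.\tag{5}$$

Put $q=2p+1$ and $U(t)=\sum_i r_i(x_i-t)_+^p/(\alpha h)$, so that $u_k=hU(\kappa_k)$. For $0\le m\le p$ define $g_m=f^{(m)}$ and $g_{p+1+m}=U^{(m)}$, taking right-continuous versions. As measures,

$$dg_m=g_{m+1}\,d\rho_m\quad(0\le m<q),\qquad dg_q=(-1)^{p+1}\frac{p!}{\alpha h}\sum_i r_i\,\delta_{x_i}.\tag{6}$$

Here $\delta_x$ is a point mass, $\rho_p=p!\,h\sum_k\delta_{\kappa_k}$, and every other $\rho_m$ is Lebesgue measure. If $(x,x']\subset(0,1)$ has length $w\ge h$, it contains at least $\lfloor w/h\rfloor$ knots. Hence $\rho_m(x,x']\ge w/2$ for every $m$.

*Pieces.* Cut $[0,1]$ at its ends and at the $x_i$ of all events. In the logistic case, cut also at each $x_i$ with $\mu_i>1/2$. There are fewer than $2s$ of these, because $\sum_i\mu_i=s$. Every observation away from the cuts satisfies

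$$r_i=-\mu_i,\qquad F_{ii}\le\mu_i,\qquad e^{\hat\eta_i}/2\le\mu_i\le e^{\hat\eta_i}.\tag{7}$$

By (6), $g_q$ is monotone between cuts. One more cut in each interval gives it a constant sign, with zeros allowed. Then $g_{q-1}$ is monotone between cuts, and we repeat.

We end with at most $2^q(3s+1)$ open intervals, called *pieces*. On each piece, $g_1,\dots,g_q$ have constant signs and $g_0,\dots,g_q$ are monotone. This construction works for any degree and any knots.

The *top* $\zeta$ of a piece $J$ is the end at which $f$ is larger (either end if $f$ is constant on $J$). Given $\delta\ge h$, define for $k\ge0$

$$t_k=2^{k+1}q\delta,\qquad B_k=\{x\in J:t_k\le|x-\zeta|<2t_k\},\qquad V_k=\sum_{x_i\in B_k}\frac{\mu_i}{\alpha h},\qquad a_k=t_k^qV_k .$$

We call the sets $B_k$ *blocks*.

**Lemma 2.** *Let $p$ be odd. If $l\ge k+2$, and $x\in B_l$ and $z\in B_k$ lie in the same piece, then*

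$$f(z)-f(x)\ge 2^{l-k-1}(4q)^{-q}a_k .$$

*Proof.* Replacing $g_m(x)$ by $(-1)^mg_m(1-x)$, and reflecting the measures, preserves (6). We may therefore suppose that $\zeta$ is the right end of $J$ and that $g_1\ge0$ on $J$.

Let $m_0\le q$ be the largest index such that $g_1,\dots,g_{m_0}\ge0$ on $J$. Then $g_{m_0}$ is nonincreasing. If $m_0<q$, this is because $g_{m_0+1}\le0$. If $m_0=q$, it follows from (6), (7) and the oddness of $p$.

Put $w=t_k/(2q)\ge h$. We use the following step.

($*$) If $1\le m<q$ and $|g_{m+1}|\ge\lambda$ on a closed interval $I\subset J$ with $|I|\ge w$, then $|g_m|\ge\lambda w/2$ on a closed subinterval of length $|I|-w$.

Indeed, $|g_m|$ is monotone, and it changes by at least $\lambda w/2$ across each end segment of $I$ of length $w$.

Now $g_q$ has constant sign and falls by $p!\,V_k$ across $B_k=(\zeta-2t_k,\zeta-t_k]$. Hence $|g_q|\ge V_k$ on one of the intervals

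$$[\zeta-5t_k/2,\ \zeta-2t_k],\qquad[\zeta-t_k,\ \zeta-t_k/2].$$

Both have length $qw$, and both lie in $J$ because $x\le\zeta-4t_k$. Applying ($*$) $q-m_0$ times gives a point of that interval at which $g_{m_0}\ge V_k(w/2)^{q-m_0}$. As $g_{m_0}$ is nonincreasing, this bound holds throughout $[x,\zeta-3t_k]$.

The interval $[x,\zeta-3t_k]$ has length at least $2^{l-k}t_k/4$, so it contains $2^{l-k-1}$ nonoverlapping intervals of length $qw$. On each of them, $m_0-1$ applications of ($*$) give $g_1\ge V_k(w/2)^{q-1}$ over a length of at least $w$. So $f$ rises across each by at least $V_k(w/2)^q=(4q)^{-q}a_k$. $\square$

*Reduction to blocks.* Assume now that $p$ is odd and the knots are quasi-uniform. Let $\mathcal R$ be a set of observations that includes all those at cuts, and all those at distance less than $t_2$ from the top of their piece. Define $a_l'$ in the same way as $a_l$, but omitting the observations in $\mathcal R$.

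For $x_i\in B_l$, write

$$(x_i-\kappa_k)_+^p=(x_i-\kappa_k)^p\,1\{\kappa_k<\zeta\}+e_{ik}.$$

On each piece the first terms form a matrix of rank at most $p+1$. The remainder satisfies $|e_{ik}|\le(2t_l)^p$. It vanishes unless $\kappa_k$ lies between $x_i$ and $\zeta$, which is true of at most $Ct_l/h$ knots. We place the polynomial terms and the whole of the rows in $\mathcal R$ in $\mathbf L$. Lemma 1 and (7) then give

$$\mathrm{df}_j\le Cs+\operatorname{rank}\mathbf Z_{\mathcal R}+C\sum_{\text{pieces}}\ \sum_{l\ge2}a_l'.\tag{8}$$

Let $o_i=\hat\eta_i-f(x_i)$, which is a function of the other covariates of observation $i$. Put $\nu(B)=\sum_{x_i\in B}e^{o_i}$, and let $\nu'(B)$ be the same sum with $\mathcal R$ omitted. By (7) and Lemma 2, for $l\ge k+2$,

$$\nu'(B_l)\le\gamma\,\nu(B_k)\quad\Longrightarrow\quad a_l'\le2\gamma\,2^{(l-k)q}\,a_k\exp(-c\,2^{l-k}a_k).\tag{9}$$

### A.2. Derivation of Result 1

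Take $\delta$ from the definition of regularity, and take $\mathcal R$ as small as allowed, so that $a_l'=a_l$ for $l\ge2$. By (a), the rows of $\mathbf Z$ from an interval of length $\delta$ have rank at most $p+1+M$. The rows from one cut have rank at most one. Hence $\operatorname{rank}\mathbf Z_{\mathcal R}\le Cs$.

By (b), $\nu(I)\le M\nu(I')$ for all closed intervals of length $\delta$. Suppose that $B_l$ is nonempty and $l\ge k+2$. Then $B_k$ contains $t_k/(2\delta)$ disjoint such intervals, while $B_l$ is covered by $t_l/\delta$ of them. So (9) applies with $\gamma=2M2^{l-k}$, and

$$a_l\le C\,2^{(l-k)(q+1)}a_k\exp(-c\,2^{l-k}a_k),\qquad l\ge k+2.\tag{10}$$

Taking $k=l-2$ shows that $a_l\le C_0$ for all $l\ge2$, where $C_0$ depends only on $p$ and $M$.

Next fix $\varepsilon>0$, and let $k$ be the first index with $a_k>\varepsilon$, if there is one. Using $e^{-z}\le(q+2)!\,z^{-q-2}$ in (10) gives

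$$a_l\le C\,2^{-(l-k)}\varepsilon^{-q-1},\qquad l\ge k+2.$$

Thus at most $C(1+|\log\varepsilon|)$ indices have $a_l>\varepsilon$. It follows that

$$\sum_{l\ge2}a_l=\int_0^{C_0}\#\{l\ge2:a_l>\varepsilon\}\,d\varepsilon\le C .$$

There are at most $Cs$ pieces, so (8) gives the result.

### A.3. Derivation of Result 2

Put $L=\lceil\log_2n\rceil$ and $\delta=\max(h,1/n)$. For a subset of $[0,1]^d$, let $P(\cdot)$ be its probability and $N(\cdot)$ the number of covariate vectors in it. We shall remove $O(sL^2+L^d)$ observations so that the hypothesis of (9) holds for every block, with $k=l-2$ and a constant $\gamma$.

*Layers in the other directions.* For $m\ne j$, order $[0,1]$ by the value of $\hat f_m$, breaking ties by position. For $0\le v\le L+1$, let $A_{m,v}$ be an upper set in this order with Lebesgue measure $2^{-v}$, taking $A_{m,0}=[0,1]$. These sets are nested. By A.1, $\hat f_m$ is monotone on each of at most $Cs$ pieces, so each $A_{m,v}$ is a union of at most $Cs$ intervals.

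Call $A_{m,v}\setminus A_{m,v+1}$ layer $v$. A *cell* $Q$ is a product over $m\ne j$ of layers with indices in $\{0,\dots,L-1\}$. Let $Q^+$ be obtained by raising every index by one. The sets $Q^+$ are disjoint, and $|Q^+|=2^{1-d}|Q|$. The function $o=\hat\beta_0+\sum_{m\ne j}\hat f_m$ satisfies

$$\sup_Q o\le\inf_{Q^+}o .$$

For $d=1$ there is a single trivial cell, with $Q^+=Q$.

List the cells in decreasing order of $\sup_Qo$. Let $D_w$ be the union of the first $w$ cells, and $D_w^+$ the union of the corresponding sets $Q^+$.

*The exceptional set.* For a nonempty block $B=B_l$ with $l\ge2$, let $B^+=B_{l-2}$ in the same piece. The sets $B^+$ are disjoint, and $|B|\le4|B^+|$. Put $M'=2^{d+1}M^2$ and $\gamma=8M'$. Let $w(B)$ be the largest $w\in\{0,\dots,L^{d-1}\}$ such that

$$N(B\times D_w)\ge\gamma\,N(B^+\times D_w^+).$$

The value $w=0$ always qualifies. Define

$$\Omega=\bigcup_B B\times D_{w(B)},\qquad \Omega^+=\bigcup_B B^+\times D^+_{w(B)}.$$

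Both unions are disjoint, so

$$N(\Omega)\ge\gamma N(\Omega^+),\qquad P(\Omega)\le M'P(\Omega^+).\tag{11}$$

*Its size.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets picks out at most $\mathcal N$ subsets from any $2n$ points. Then, with probability at least $1-2\varepsilon$, every set in the class satisfies

$$|N-nP|\le2\{\max(N,nP)\log(4\mathcal N/\varepsilon)\}^{1/2}.$$

For given $s$, each of $\Omega$ and $\Omega^+$ is specified by the following:

- a partition of axis $j$ into at most $CsL$ intervals, each labelled by a value of $w$;
- a partition of every other axis into at most $CsL$ intervals, each labelled by an index in $\{0,\dots,L+1\}$;
- an ordering of the $L^{d-1}$ cells.

Consider the nonrandom class of all sets so specified, together with all unions of at most $Cs$ coordinate slabs. A partition into $t$ intervals splits $2n$ points in at most $(2n+1)^t$ ways. Counting also the labels and the orderings gives $\log\mathcal N\le C(sL^2+L^d)$.

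Take $\varepsilon=1/(2n^2)$ and a union bound over $s\le n$. With probability at least $1-1/n$, for every $s$ and every set in the corresponding class,

$$N\le2nP+\Delta,\qquad nP\le2N+\Delta,\qquad\text{where }\Delta=C(sL^2+L^d).\tag{12}$$

This event depends only on the covariates. On it, (11) gives

$$N(\Omega)\le2M'\{2N(\Omega^+)+\Delta\}+\Delta\le N(\Omega)/2+C\Delta ,$$

so that $N(\Omega)\le C\Delta$.

Let $\mathcal R$ consist of the observations required in A.1, those in $\Omega$, and those with $x_{mi}\in A_{m,L}$ for some $m\ne j$. The last group lies in a set of probability at most $dM/n$, so by (12) it has at most $C\Delta$ members. If $\delta=h$, the rows near the tops have rank at most $Cs$, since an interval of length $h$ contains at most $M+1$ knots. If $\delta=1/n$, these rows come from a set of probability at most $Cs/n$, and so number at most $C\Delta$. The cuts contribute rank at most $Cs$. Hence $\operatorname{rank}\mathbf Z_{\mathcal R}\le C\Delta$.

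*The remaining observations.* Fix $B$ and a real number $\tau$. The cells with $\sup_Qo>\tau$ form a set $D_w$. Every $i\notin\mathcal R$ with $x_i\in B$ and $o_i>\tau$ lies in $B\times D_w$. If $w\le w(B)$, there is no such $i$. Otherwise their number is at most $\gamma N(B^+\times D_w^+)$, and $o>\tau$ on $D_w^+$. In both cases,

$$\#\{i\notin\mathcal R:x_i\in B,\ o_i>\tau\}\le\gamma\,\#\{i:x_i\in B^+,\ o_i>\tau\}.$$

Integrating against $e^\tau d\tau$ gives $\nu'(B)\le\gamma\nu(B^+)$. By (9), $a_l'\le C$ for every block with $l\ge2$. Since $\delta\ge1/n$, there are at most $CsL$ nonempty blocks. Now (8) gives $\mathrm{df}_j\le C\Delta$.

### A.4. Derivation of Result 3

**Lemma 3.** *Let $d=1$. Suppose that, along a sequence of values of $\alpha$, $F_{ii}/\alpha\to\infty$ for $i\in\mathcal S$ and $F_{ii}/\alpha\to0$ for $i\notin\mathcal A$. If $\mathcal S$ contains $p+1$ distinct covariate values, then*

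$$\operatorname{rank}\mathbf X_{\mathcal S}\le\liminf\mathrm{df}\le\limsup\mathrm{df}\le\operatorname{rank}\mathbf X_{\mathcal A}.$$

*Proof.* Put $\mathbf D=\mathbf A/\alpha$ and $\boldsymbol\Gamma=\mathbf X_{\mathcal S}^{\mathsf T}\mathbf X_{\mathcal S}$. Eventually $\mathbf H/\alpha\ge\boldsymbol\Gamma+\mathbf D>0$. So in $\mathrm{df}=\operatorname{tr}(\mathbf H^{-1}\mathbf X^{\mathsf T}\mathbf F\mathbf X)$ the rows outside $\mathcal A$ contribute $o(1)$, and the rows in $\mathcal A$ contribute at most their rank.

Also, $\mathrm{df}=1+p+K-\operatorname{tr}\{(\mathbf H/\alpha)^{-1}\mathbf D\}$ increases with the weights $F_{ii}/\alpha$. For each $t>0$ it is therefore eventually at least $\operatorname{tr}\{(t\boldsymbol\Gamma+\mathbf D)^{-1}t\boldsymbol\Gamma\}$. This tends to $\operatorname{rank}\boldsymbol\Gamma$ as $t\to\infty$. $\square$

*The margin limit.* This step is the standard maximum margin argument. Put $\sigma_i=2Y_i-1$ and $L=\log(1/\alpha)$. Let $g^*$ be a spline, with knot coefficients $\mathbf u^*$, such that $\sigma_ig^*(x_i)\ge1$ for all $i$. Comparing (2) at the fit and at $Lg^*$ gives $\|\hat{\mathbf u}\|=O(L)$. By (5),

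$$\sum_i|r_i|\le\sum_ir_ig^*(x_i)=\alpha\,\hat{\mathbf u}^{\mathsf T}\mathbf u^*=O(\alpha L).$$

Hence $\sigma_i\hat\eta_i\ge L-O(\log L)$.

By our standing assumption, no nonzero polynomial $\pi$ of degree at most $p$ has $\sigma_i\pi(x_i)\ge0$ for all $i$. The polynomial part $\hat\pi$ of the fit satisfies $\sigma_i\hat\pi(x_i)\ge-O(L)$, so by compactness its coefficients are $O(L)$.

Every sequence $\alpha\to0$ thus has a subsequence along which $\hat\eta/L\to g$ and $r_i/(\alpha L)\to\omega_i$. Writing $\mathbf u$ for the knot coefficients of $g$, and now putting $U(t)=\sum_i\omega_i(x_i-t)_+^p$, we have

$$\sigma_ig(x_i)\ge1,\qquad\sigma_i\omega_i\ge0,\qquad\sum_i\omega_ix_i^l=0\quad(0\le l\le p),\qquad u_k=U(\kappa_k).\tag{13}$$

The spline $g$ is not a polynomial. So $\boldsymbol\omega\ne\mathbf 0$, and $\boldsymbol\omega$ has at least $p+2$ nonzero entries. Since $F_{ii}\sim|r_i|\sim e^{-\sigma_i\hat\eta_i}$, Lemma 3 applies with

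$$\mathcal S=\{i:\omega_i\ne0\},\qquad\mathcal A=\{i:|g(x_i)|=1\}.$$

*Sign changes.* Let $S(\cdot)$ count sign changes on the real line, ignoring zeros. The derivative of a step function is read as its sequence of jumps. By Rolle's argument, differentiation lowers $S$ by at most one. It does not lower $S$ for a function that vanishes on a half-line, and it raises $S$ for a nonzero function of compact support. By (13), $U$ is nonzero and has compact support. Therefore

$$R-1\le S(g)\le S(g')+1\le S(\mathbf u)+p+1\le S(U)+p+1\le S(\boldsymbol\omega)\le R-1,\tag{14}$$

and equality holds throughout.

*Lower bound.* By Carathéodory's theorem for cones, $\boldsymbol\omega$ can be replaced by a vector supported on linearly independent rows of $\mathbf X_{\mathcal S}$, keeping $\mathbf X^{\mathsf T}\boldsymbol\omega$ and the sign constraints. This vector also satisfies (13) and (14), so it has at least $R$ nonzero entries. Thus $\operatorname{rank}\mathbf X_{\mathcal S}\ge R$.

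*Upper bound.* In each of the $R-1$ gaps between runs, choose a point at which $g'$ has the sign of the change in response. These points account for all $R-2$ sign changes of $g'$. Hence, over an interior run with sign $\sigma$, the function $\sigma g$ is first nondecreasing and then nonincreasing. Over the first or last run it is nondecreasing in the outward direction.

Suppose that $i\in\mathcal A$ has no neighbour with the opposite response. We have $\sigma g(x_i)=1$, while $\sigma g\ge1$ at the ends of its run. So $g$ is constant on a nondegenerate interval containing $x_i$. Let $I$ be the maximal such interval.

Write $g'=\varphi_-+\varphi_+$ for the parts to the left and to the right of $I$. Each is a spline that vanishes on a half-line. Differentiating each of them $p$ times gives

$$R-p-2=S(\mathbf u)\ge S(\varphi_-)+S(\varphi_+)\ge S(g')-1=R-3 .$$

The last inequality is strict unless $g'$ changes sign across $I$. So $p=1$, and $g'$ does change sign across $I$.

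The run is then interior, and $\sigma g$ attains its maximum over the run on $I$. Thus $I$ contains the whole run, and it contains no other observation. The ends of $I$ are knots at which $\sigma U=\sigma u_k<0$. Since $\sigma U$ is convex on $I$, it is negative throughout $I$. A knot inside $I$ would then have $u_k\ne0$, so there is none.

Row $i$ of $\mathbf X$ is therefore a linear combination of the first and last rows of its run. Both of these are counted in $T$. Hence $\operatorname{rank}\mathbf X_{\mathcal A}\le T$.

### A.5. Derivation of Result 4

We work on $[-K,p]$, since mapping this interval to $[0,1]$ only rescales $\alpha$. The design sites are the integers $-K,\dots,p$. The knots, numbered from the right, are $\kappa_k=\frac12-k$ for $1\le k\le K$. There is one event at each of the sites $0,\dots,p$ and none elsewhere. Let $y_x$ be the number of events at site $x$.

Since $p$ is even, $(x-\kappa)_+^p=(x-\kappa)^p-(\kappa-x)_+^p$. If $m_x$ denotes the total fitted mean at site $x$, equations (5) become

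$$\sum_x(y_x-m_x)x^l=0\quad(0\le l\le p),\qquad\alpha u_k=\sum_{t=k}^Km_{-t}\,(t-k+\tfrac12)^p.\tag{15}$$

*The design.* We first choose a solution of (15), and then choose the numbers of replicates to match it. Put $m_{-t}=\varepsilon t^{-2p-2}$ for $1\le t\le K$, and determine $m_0,\dots,m_p$ from the first part of (15). The sums $\sum_tt^{l-2p-2}$ are bounded in $K$. So for a small $\varepsilon$, depending only on $p$, all of $m_0,\dots,m_p$ lie in $[\frac12,\frac32]$.

Let

$$\alpha^*=\frac{\varepsilon}{2p+2}\int_1^\infty v^{-2p-2}(v-1)^p\,dv .$$

Define $u_k$ by the second part of (15) with $\alpha=\alpha^*$, and put $\eta^*(x)=\sum_ku_k(x-\kappa_k)_+^p$. Comparing the sum in (15) with an integral gives

$$u_k=(2p+2)k^{-p-1}+O(k^{-p-2}+K^{-p-1}).$$

For $k>t\ge1$ we have $(k-t-\frac12)^p=k^p\{1+O(t/k)\}$. Summing over $k$, and arguing in the same way at the sites $0,\dots,p$, we obtain

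$$\eta^*(x)=(2p+2)\log\{K/\max(1,|x|)\}+O(1)$$

at every site, uniformly in $K$. The numbers $n_x=m_xe^{-\eta^*(x)}$ therefore have ratios bounded in terms of $p$ alone. Place $\lceil Nn_x\rceil$ observations at site $x$, with $N$ large. The knots are quasi-uniform, and the design is regular with $\delta=h$, for an $M$ depending only on $p$. The polynomial submodel has a unique fit, because $p+1$ sites contain both responses.

Shift the intercept by $\log N$ and let $N\to\infty$ with $K$ fixed. In both models, (2) at $\alpha^*$ converges pointwise, up to an additive constant, to

$$\sum_x\{y_x\eta(x)-n_xe^{\eta(x)}\}-\alpha^*\|\mathbf u\|^2/2 .$$

This function is strictly concave, and by (15) it is stationary at $\eta^*$. By concavity the maximizers converge. The total weight at site $x$ thus tends to $m_x$, and $\mathrm{df}$ tends to the trace computed with these weights. It suffices to bound that trace below and then fix $N$ large.

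*The trace at $\alpha^*$.* Let

$$\phi(x)=\sum_{i=0}^{p+1}(-1)^i\binom{p+1}{i}(x-i)_+^p .$$

This is a multiple of a B-spline, positive on $(0,p+1)$ and zero elsewhere. For an integer $a\ge1$ with $(p+3)a\le K$, put

$$\psi_a(x)=\frac1a\sum_{(p+2)a<k\le(p+3)a}\phi\Big(\frac{x-\kappa_k}{a}\Big).$$

This spline is supported in $(-(p+3)a,-a)$. It uses only the knots with $a<k\le(p+3)a$, each with a coefficient that is $O(a^{-p-1})$. Its penalty is therefore at most $Ca^{-2p-1}$.

At the sites in $[-(p+\frac32)a,-(p+1)a]$, every argument of $\phi$ lies in $[\frac12,2]$, so $\psi_a\ge c$ there. There are at least $a/2$ such sites, and hence $\sum_xm_x\psi_a(x)^2\ge ca^{-2p-1}$.

Let $a$ run through the powers of $p+3$. The supports are then disjoint, and so are the sets of knots used. On a space of dimension $\lfloor\log K/\log(p+3)\rfloor$, we thus have $\mathbf X^{\mathsf T}\mathbf F\mathbf X\ge c\mathbf H$ as quadratic forms. By the minimax principle, that many eigenvalues of $\mathbf H^{-1}\mathbf X^{\mathsf T}\mathbf F\mathbf X$ are at least $c$. Hence $\mathrm{df}_1\ge c\log K$ for large $K$.

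*The two limits.* Now fix the data, allow constants to depend on them, and let $m_x$ and $u_k$ refer to the fit at $\alpha$. Since $\operatorname{tr}\mathbf F\le s$, Lemma 1 with $\mathbf L=\mathbf 0$ gives $\mathrm{df}_1\le p+O(1/\alpha)$. Also $\mathrm{df}_1\ge p$ by (4), because $(\mathbf H^{-1})_{uu}\le\mathbf I/\alpha$. This proves the limit as $\alpha\to\infty$.

For $\alpha\to0$, write $\hat\eta(x)=\pi(x)-\sum_ku_k(\kappa_k-x)_+^p$, where $\pi$ is a polynomial. This polynomial stays bounded. Indeed, the maximum of (2) is bounded below, all its terms are bounded above, and the contribution of each site $x\in\{0,\dots,p\}$ tends to $-\infty$ as $|\pi(x)|\to\infty$.

By (15), all $u_k>0$ and $m_{-1}\le2^p\alpha u_1$. Since $\hat\eta(-1)=\pi(-1)-2^{-p}u_1$, this forces $u_1\to\infty$. For $t\ge2$ we have $\hat\eta(-t)\le\hat\eta(-1)+C-u_1$, and so

$$m_{-t}/\alpha\le Ce^{-u_1}m_{-1}/\alpha\le Cu_1e^{-u_1}\to0 .$$

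Apply Lemma 3, with $\mathcal S$ the observations at $0,\dots,p$ and $\mathcal A$ those at $-1,\dots,p$. It gives $\limsup\mathrm{df}\le p+2$, that is, $\limsup\mathrm{df}_1\le p+1$.

### A.6. Derivation of Result 5

Let $\boldsymbol\omega$ be the residual vector of the polynomial fit. It is orthogonal to the polynomials of degree at most $p$, and $(2Y_i-1)\omega_i>0$ for all $i$. After a small perturbation preserving both properties, we may assume that $\mathbf Z^{\mathsf T}\boldsymbol\omega\ne\mathbf 0$. For small $\varepsilon>0$, put

$$\eta_i=\operatorname{logit}(Y_i-\varepsilon\omega_i),\qquad\alpha=\frac{\varepsilon\|\mathbf Z^{\mathsf T}\boldsymbol\omega\|^2}{\boldsymbol\omega^{\mathsf T}\boldsymbol\eta},\qquad\mathbf u=\frac\varepsilon\alpha\mathbf Z^{\mathsf T}\boldsymbol\omega,\qquad\mathbf z=\boldsymbol\eta-\mathbf Z\mathbf u .$$

Add $\mathbf z$ as an unpenalized column, unless it already lies in the span of the polynomial columns.

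The choice of $\alpha$ gives $\boldsymbol\omega^{\mathsf T}\mathbf z=0$. So $\boldsymbol\omega$ is orthogonal to all unpenalized columns. This rules out separation by those columns, and the unpenalized submodel has a unique fit. The predictor $\boldsymbol\eta=\mathbf z+\mathbf Z\mathbf u$ has residuals $\varepsilon\boldsymbol\omega$ and satisfies every score equation, so it is the penalized fit.

As $\varepsilon\to0$, we have $F_{ii}\sim\varepsilon|\omega_i|$ and $\boldsymbol\omega^{\mathsf T}\boldsymbol\eta\to\infty$. Hence $F_{ii}/\alpha\to\infty$ for every $i$. By (4),

$$\mathrm{df}_1=p+K-\operatorname{tr}\{(\mathbf I+\boldsymbol\Gamma)^{-1}\},$$

where $\boldsymbol\Gamma$ is the Gram matrix of $\mathbf Z$, for the weights $F_{ii}/\alpha$, after projecting out the unpenalized columns. If only the polynomial columns are projected out, all $K$ eigenvalues tend to infinity, because $\mathbf X$ has full column rank. Projecting out $\mathbf z$ as well changes the matrix by rank at most one. So $K-1$ eigenvalues of $\boldsymbol\Gamma$ tend to infinity, and $\liminf_{\varepsilon\to0}\mathrm{df}_1\ge p+K-1$.
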